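# Critic Evaluation in Cooperative Multi-Agent Reinforcement Learning: a Communication Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured multi-agent reinforcement learning evaluates an agent's action value from the states and actions in its value dependency set, or in a $\kappa$-step truncation of that set. We ask how far this information can be compressed. The agents know the model, have finite local spaces of a sufficiently large constant size, and communicate only over the coupling links. The cost is the number of bits on the busiest link.

Suppose the value dependency sets have at most $k$ members and their truncations grow at most like $b^\kappa$. For a discount factor $\gamma\ge 1/2$, put $\beta=\ln(1/\gamma)/\ln b$. We determine the worst-case cost of evaluating the normalized action values to accuracy $\varepsilon$. For deterministic critics that are accurate at every state, the exponent in the truncation cost $\varepsilon^{-1/\beta}$ is optimal. With shared randomness, the cost is
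$$\Theta\big(\min\{k,\ \varepsilon^{-1/(\beta+1/2)}/(1-\gamma)\}\big),$$
whether or not messages may travel against the couplings. On in-trees the direction matters. The optimal exponent is $1/(\beta+1/2)$ when messages follow the couplings, and $1/(\beta+1)$ when they may also travel back.

## 1 Introduction

The size of the joint state is a basic obstacle in cooperative multi-agent reinforcement learning (MARL). A centralized critic reads the state and action of every agent, and in a networked system all of this data must cross links of limited capacity. Much recent work therefore uses known couplings between agents to limit what each critic reads [1, 2, 3].

Syed and Bai [1] encode these couplings in a multi-agent Bayesian network (MABN). They show that an agent's action value is determined by its *value dependency set*, which consists of the agents that can reach its rewards in the MABN. Their partially decentralized training scheme (P-DTDE) gives each critic the states and actions of this set. When the set is large, they keep only the agents that reach the rewards within $\kappa$ steps.

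Both versions pass on raw states and actions. A message-passing critic, such as a graph neural network [4, 5], could send short summaries instead. This paper determines how much such summaries can save in the worst case. Messages use only the coupling links. The model is known and local computation is free, so the lower bounds apply however well a critic has been trained.

**Contributions.** We consider games with finite local spaces, independent local noise, and $\gamma\ge1/2$. Value dependency sets have size at most $k$, and their $\kappa$-step truncations have size $O(b^\kappa)$. The lower bounds use local spaces of size $O(b^2)$. Let $\beta=\ln(1/\gamma)/\ln b$.

- We show that randomized critics need $\Omega(\min\{k,\varepsilon^{-1/(\beta+1/2)}/(1-\gamma)\})$ bits on some link, even for mean-square accuracy on on-policy states. Truncation followed by a simulated tail attains this bound, up to a factor depending only on $b$ and the size of the local spaces.
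- We identify where the scheme of [1] is already optimal. Exact evaluation needs order $k$ bits. Deterministic critics that are accurate at every state cannot improve on the exponent $1/\beta$ of truncation.
- For in-trees, we give a forward–backward estimator whose error is $O(1/n)$ when each agent keeps $n$ samples, whatever the size of the tree. It extends the two-party debiasing method of Gopalan et al. [6].
- We show that the resulting exponent $1/(\beta+1)$ is optimal on in-trees, and that protocols without backward messages cannot go below $1/(\beta+1/2)$. Thus agents can compress their data polynomially further by hearing from agents *outside* their own value dependency sets.

**Outline.** Section 2 defines the model. Section 3 treats general networks and Section 4 treats in-trees. Section 5 compares the rates and Section 6 concludes. Related work and all proofs are in the supplementary material.

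## 2 Problem formulation

We use the cooperative game of [1] with a fixed policy, which we regard as part of the game.

- Agent $i$ has a state–action pair $z_i=(s_i,a_i)$ with at most $q$ possible values, where $q\ge2$. A *symbol* means $\lceil\log_2q\rceil$ bits.
- There are three directed graphs $\mathcal G_S,\mathcal G_O,\mathcal G_R$. The sets $\mathcal I_S^i,\mathcal I_O^i,\mathcal I_R^i$ contain $i$ and its in-neighbors in the respective graph.
- The state $s_i(t+1)$ is drawn from a time-invariant kernel given $z_{\mathcal I_S^i}(t)$. The action $a_i(t)$ is drawn from the policy given $s_{\mathcal I_O^i}(t)$. All draws use independent noise.
- The reward $r_i(t)\in[-1,1]$ is a function of $z_{\mathcal I_R^i}(t)$.
- The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

The normalized action value of agent $j$ is
$$Q_j(z)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_j(t)\ \Big|\ z(0)=z\Big].$$
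Given an initial law, the on-policy distribution is $d^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(z(t))$.

The MABN has a node for each state, action and reward at each time, with edges given by the dependencies above. The *$\kappa$-approximated value dependency set* $\mathcal I^{j,\kappa}$ contains the agents whose state or action at time $0$ has a path to some $r_j(t)$ with $t\le\kappa$. The union over $\kappa$ is the value dependency set. We write $N_\kappa=\max_j|\mathcal I^{j,\kappa}|$.

**Definition 2.1 (Critic protocol).** Two agents share a *link* if they are adjacent in one of the three graphs. A protocol is a finite schedule of messages of prescribed lengths over links. It may depend on the game, but not on $z$. Each message is an arbitrary function of the sender's own pair $z_i$, the messages the sender has received, and a shared random seed. At the end, each agent $j$ computes an estimate $\widetilde Q_j$ from the same information.

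The *load* is the largest total number of bits sent over a link. The *error* is
$$\max_{j,z}\ \big(\mathbb E(\widetilde Q_j-Q_j(z))^2\big)^{1/2}.$$
A protocol is *one-way* if every message follows the direction of a coupling edge. Without this restriction it is *two-way*. It is *deterministic* if it does not use the seed.

**Definition 2.2 (Growth class).** For an integer $b\ge2$ and $6\le k\le\infty$, the class $\mathcal C(b,k,q,\gamma)$ contains all games, with any finite number of agents, such that $N_\kappa\le\min\{k,5b^\kappa\}$ for every $\kappa$. We set
$$\beta=\frac{\ln(1/\gamma)}{\ln b}.$$

For a class of games, $B_\to(\varepsilon)$ is the supremum over the class of the least load of a one-way protocol with error at most $\varepsilon$. We define $B_\leftrightarrow(\varepsilon)$ in the same way for two-way protocols, and $B_{\det}(\varepsilon)$ for deterministic two-way protocols.

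## 3 Link load of critics on general networks

### 3.1 Truncation with a simulated tail

Relaying the pairs in $\mathcal I^{j,\kappa}$ to each $j$ costs at most $N_\kappa$ symbols per link. It determines the expected rewards up to time $\kappa$ and leaves an error of at most $\gamma^{\kappa+1}$. The agents can estimate the remainder by simulating the game together.

**Theorem 3.1.** *For every game, every $\kappa\ge0$ and every $\varepsilon>0$, there is a one-way protocol with error at most $\varepsilon$ and load at most*
$$\Big(N_\kappa+\frac{24H\gamma^{2\kappa+2}}{\varepsilon^2}\Big)\lceil\log_2q\rceil .$$

The proof is in Appendix B.

### 3.2 Matching lower bounds

The next theorem shows that this combination is optimal in the worst case, simultaneously in $k$, $\varepsilon$ and the horizon $H$.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $q\ge(b+3)^2$ and $0<\varepsilon\le1/200$, and consider the class $\mathcal C(b,k,q,\gamma)$.*

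*(a) With $\Phi=\min\{k,\ H\varepsilon^{-1/(\beta+1/2)}\}$,*
$$\frac{c_0}{b}\,\Phi\ \le\ B_\leftrightarrow(\varepsilon)\ \le\ B_\to(\varepsilon)\ \le\ 29\lceil\log_2q\rceil\,\Phi .$$
*The lower bound holds even if only one agent must be accurate, and only in mean square over $z\sim d^\pi$ for a suitable initial law.*

*(b) For deterministic protocols,*
$$\frac{c_0}{b}\min\{k,(200\varepsilon)^{-1/\beta}\}\ \le\ B_{\det}(\varepsilon)\ \le\ 5\lceil\log_2q\rceil\min\{k,\varepsilon^{-1/\beta}\}.$$

The proof is in Appendix D. In the hard game, two parts of the network each store $M$ strings of about $H$ bits. The dynamics pick a random index and combine the two strings with that index. A single trajectory moves only one string between the parts. The action value averages over all $M$ indices, and estimating this average accurately takes order $MH$ bits.

For finite $k$ and small $\varepsilon$, the lower bound is $c_0k/b$. Relaying the whole value dependency set is therefore optimal for exact evaluation, up to a factor $O(b\log q)$.

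**Remark 3.3.** The hard game has in-degree at most $b+1$, but two of its agents have large out-degree. If out-degrees must be at most $D\ge2$, the same proof gives the exponent $1/(\beta+1/2+\ln(1/\gamma)/\ln D)$ in (a), for fixed $\gamma$ and $k=\infty$. This tends to the optimal exponent as $D$ grows. See the end of Appendix D.

## 4 Link load of critics on in-trees

An *in-tree game* has no observation or reward edges, and its state graph is a tree with every edge directed toward the root. We call the in-neighbors of an agent its *children*. Given $z(0)$, the trajectories of distinct children are independent, and backward messages can exploit this.

**Theorem 4.1.** *Consider an in-tree game with in-degrees at most $\Delta$, where $\Delta\ge1$. Let $0<\varepsilon<1$ and $T=\lceil H\ln(4/\varepsilon)\rceil$. For every $\kappa\ge0$, there is a two-way protocol with error at most $\varepsilon$ and load at most*
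$$C\Big(N_\kappa+\Delta T^2\Big(1+\frac{\gamma^\kappa}{\varepsilon}\Big)\Big)\lceil\log_2q\rceil ,$$
*where $C$ is an absolute constant.*

The proof is in Appendix E. The ratio $\gamma^\kappa/\varepsilon$, which is squared in Theorem 3.1, now appears to the first power.

**Theorem 4.2.** *Fix $b$, $\gamma$ and $q\ge(b+3)^2$. For the in-tree games in $\mathcal C(b,\infty,q,\gamma)$, as $\varepsilon\to0$,*
$$B_\to(\varepsilon)=\Theta\big(\varepsilon^{-1/(\beta+1/2)}\big),$$
$$\Omega\big(\varepsilon^{-1/(\beta+1)}\big)\le B_\leftrightarrow(\varepsilon)\le O\big(\varepsilon^{-1/(\beta+1)}\ln^2(1/\varepsilon)\big).$$
*Both lower bounds hold on trees of in-degree at most $b$.*

The proof is in Appendix F.

### 4.1 Forward–backward critic algorithm

We describe the protocol of Theorem 4.1 for $\kappa<T$. Fix an agent $j$, and let $\mathcal T_j$ be the tree of agents with a directed path of length at most $T$ to $j$. For $v\in\mathcal T_j$ at distance $e$ from $j$, put $X_v=(z_v(0),\dots,z_v(T-e))$. Let $\Delta_v$ be the number of children of $v$ in $\mathcal T_j$.

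Each $v\ne j$ will have an empirical law $\hat p_v$ built from $n$ samples of $X_v$. Starting from
$$\varphi_j(X_j)=(1-\gamma)\sum_{t=\kappa+1}^T\gamma^tr_j(t),$$
we define, moving away from $j$,
$$
\begin{aligned}
F_v\big((x_u)_u\big)&=\mathbb E\big[\varphi_v(X_v)\ \big|\ X_u=x_u\text{ for each child }u\text{ of }v\big],\\
\varphi_u(x_u)&=\int F_v\prod_{u'\ne u}d\hat p_{u'} .
\end{aligned}\tag{1}
$$
Here $u'$ ranges over the other children of $v$, and the expectation treats $\varphi_v$ as a fixed function. We write $F_v(\hat p)$ for the integral of $F_v$ against the product of the empirical laws of all children of $v$.

**Algorithm 1 (Forward–backward critic).**

1. Relay the pairs in $\mathcal I^{j,\kappa}$ to each $j$, which computes the terms $t\le\kappa$ of $Q_j$ exactly.
2. Simulate $T$ batches of $n$ rollouts of length $T$. Each agent takes its samples from the batch indexed by its depth in the tree modulo $T$.
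3. *Backward pass.* Each agent learns the initial pairs of the next $T$ agents on its path to the root, together with the samples of all their children.
4. *Forward pass.* For each $j$, add up along $\mathcal T_j$ the quantity
$$\sum_{v\in\mathcal T_j}(1-\Delta_v)\,F_v(\hat p).\tag{2}$$
5. Agent $j$ outputs (2) plus the result of step 1.

The weights $1-\Delta_v$ cancel the sampling errors to first order. Lemma E.1 shows that the remaining errors do not accumulate over the tree.

## 5 Numerical illustration

Table 1 lists the optimal exponents of $1/\varepsilon$ for $k=\infty$. The last two columns evaluate the formulas for $b=2$ and the two discount factors used in [1].

**Table 1.** Optimal worst-case exponent of the link load.

| Games | Protocols | Exponent | $\gamma=0.9$ | $\gamma=0.95$ |
|---|---|---|---|---|
| General | Deterministic | $1/\beta$ | 6.58 | 13.51 |
| General | Randomized, one-way or two-way | $1/(\beta+1/2)$ | 1.53 | 1.74 |
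| In-trees | Randomized, one-way | $1/(\beta+1/2)$ | 1.53 | 1.74 |
| In-trees | Randomized, two-way | $1/(\beta+1)$ | 0.87 | 0.93 |

As $\gamma\to1$, the exponent of truncation diverges, while the randomized exponents stay below $2$.

## 6 Conclusions

We have determined the worst-case link load of critic evaluation in terms of the growth of the value dependency sets. The exact scheme of [1] is optimal for exact evaluation, and its truncation has the optimal exponent among deterministic critics. Randomization adds $1/2$ to the reciprocal of that exponent. On in-trees, backward messages add another $1/2$.

The upper bounds assume a known model and unrestricted local computation, so they are not model-free learning algorithms. A factor $\ln^2(1/\varepsilon)$ remains open in Theorem 4.2. We also do not know the exact two-way exponent for general networks with a fixed bound on the total degree.

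---

# Supplementary Material

## A Related work

**Structured critics.** The truncation error $\gamma^{\kappa+1}$ is the exponential decay property of Qu, Wierman and Li [2]. Jing et al. [3] use three coupling graphs to build local value functions, and Syed and Bai [1] characterize the inputs of an exact critic. These results specify which agents a critic reads. They give no lower bound for critics that exchange compressed messages.

**Communication in reinforcement learning.** Lower bounds are known for learning from data held by several machines [8, 9]. The closest is due to Shihab [7], who bounds the rounds and bits needed to propagate information in distributed offline dynamic programming. In those problems the machines must learn about the model. Here the model is known, and the current state is distributed. To our knowledge, the rates in Theorems 3.2 and 4.2 are new.

**Two-party lower bounds.** Lemmas C.1 and C.2 are mean-square variants of the Gap-Hamming bound [10], and we claim no novelty for their two-party content. Compositions of Gap-Hamming with a harder inner problem appear in [11]. Our proof of Lemma C.1 is an $L^2$ version of the tensorization argument of Hadar et al. [12]. Lemma C.2 uses the idea that a large set has substantial spread in most directions, as in [10, 13]. Our part is to realize these problems as games whose delay matches the growth rate $b$, which makes the exponents tight.

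**Monte Carlo estimation.** Computing a main part exactly and sampling the remainder is classical; see [14]. Gopalan et al. [6] study two parties who hold distributions $\mu,\nu$ and estimate $\mathbb E_{\mu\times\nu}f$. They reduce the dependence on accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ by debiasing, and show that this is optimal in general. Algorithm 1 applies their correction recursively to product-form estimators [15]. The additional difficulty is that an internal agent does not know the law of its own trajectory, and there can be exponentially many such agents.

## B Proof of Theorem 3.1

**Relaying.** Each agent $i$ sends each $z_l$ with $l\in\mathcal I^{i,\kappa}$ once on each outgoing link, after it has learned it. This costs at most $N_\kappa$ symbols per directed coupling edge. No pair needs to cross a link in both directions, so the same bound holds per link.

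To see that delivery succeeds, take an MABN path from a time-$0$ node of $l$ to $r_j(t)$, with $t\le\kappa$. Consecutive distinct agents on the path are joined by a coupling edge. Each node $s_i(t')$ or $a_i(t')$ on it is a parent of $r_i(t')$. Hence $l\in\mathcal I^{i,\kappa}$ for every agent $i$ on the path, and $z_l$ reaches $j$. Agent $j$ can now compute $\mathbb E\,r_j(t)$ exactly for $t\le\kappa$.

**Simulation.** Put $n=8\gamma^{2\kappa+2}/\varepsilon^2$ and $n_u=\lfloor n\gamma^u\rfloor$ for $u\ge0$. The seed supplies all the noise for $n_0$ independent rollouts from $z$. From the seed and the relayed pairs, agent $i$ computes $z_i(\kappa)$ in each rollout without further communication. It sends these pairs on its outgoing links.

The first $n_u$ rollouts are continued to time $\kappa+1+u$. In each step an agent sends its new state if the receiver observes it, and then sends its new action. Each of these two messages takes at most one symbol. The agents thereby obtain their states, actions and rewards in all continuing rollouts.

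We need slightly fewer rollouts than this when couplings run both ways over a link, so we now fix the accounting. Replace $n$ by $n/2=4\gamma^{2\kappa+2}/\varepsilon^2$ in the definition of $n_u$. The simulation then costs at most
$$2\Big(n_0+2\sum_un_u\Big)\le 2\cdot 3H\cdot\frac n2=\frac{24H\gamma^{2\kappa+2}}{\varepsilon^2}$$
symbols per link, counting both directions.

**Error.** Agent $j$ estimates $\mu_u=\mathbb E\,r_j(\kappa+1+u)$ by the sum of its $n_u$ simulated rewards divided by $n_u+1$. Since the rewards lie in $[-1,1]$, the mean squared error is at most
$$\frac{n_u+\mu_u^2}{(n_u+1)^2}\le\frac1{n_u+1}\le\frac{2}{n\gamma^u}.$$
This includes the case $n_u=0$. By Minkowski's inequality, the error in $Q_j$ is at most
$$(1-\gamma)\gamma^{\kappa+1}\sqrt{2/n}\sum_{u\ge0}\gamma^{u/2}\le2\gamma^{\kappa+1}\sqrt{2/n}=\varepsilon.\qquad\blacksquare$$

## C Two-party lemmas

Let $X$ and $Y$ be independent and uniform on finite sets. A *$c$-bit transcript* is a function $\Pi(X,Y)$ with at most $2^c$ values whose level sets are product sets.

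Protocols produce transcripts as follows. Fix the seed, and split the agents into two sides whose initial pairs are functions of $X$ and of $Y$, respectively. The bits crossing between the sides form a transcript, by induction on the schedule. Every output on the second side is a function of $(\Pi,Y)$.

Given $\Pi$, the variables $X$ and $Y$ remain independent. Writing $\mathrm{Ent}$ for entropy in bits,
$$\big(\mathrm{Ent}X-\mathrm{Ent}(X|\Pi)\big)+\big(\mathrm{Ent}Y-\mathrm{Ent}(Y|\Pi)\big)=\mathrm{Ent}\,\Pi\le c.\tag{3}$$
The *deficit* of a law is the entropy of the uniform law minus its own entropy. If $\mu$ has deficit $\delta$, and $|f|\le1$ has mean zero under the uniform law, Pinsker's inequality gives
$$(\mathbb E_\mu f)^2\le(2\ln2)\,\delta\le1.4\,\delta.\tag{4}$$

For $x,y\in\{0,1\}^h$, define
$$g(x,y)=(-1)^{x_1+y_1+x_2y_2+\dots+x_hy_h}.$$

**Lemma C.1.** *Let $X=(X_1,\dots,X_M)$ and $Y=(Y_1,\dots,Y_M)$ be independent and uniform on $(\{0,1\}^h)^M$. Put $W=\sum_mg(X_m,Y_m)$. If $\Pi$ is a $c$-bit transcript with $c\le Mh/400$, then every function $\widetilde W$ of $(\Pi,Y)$ satisfies $\mathbb E(W-\widetilde W)^2\ge M/2$.*

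*Proof. Step 1: one coordinate.* Let $\mu,\nu$ be laws on $\{0,1\}^h$ whose deficits sum to $\delta$. We claim that
$$\mathbb E_{y\sim\nu}(\mathbb E_{x\sim\mu}g)^2+\mathbb E_{x\sim\mu}(\mathbb E_{y\sim\nu}g)^2\le\frac{90\,\delta}{h}+0.26.\tag{5}$$
The function $g$ has uniform mean zero in each argument. So (4) bounds the left side by $1.4\delta$, which proves (5) for $h<64$.

Let $h\ge64$ and $\lambda=2^{h/4}$. Let $f_\mu,f_\nu$ be the densities relative to the uniform law, and let $\delta_\mu$ be the deficit of $\mu$. Since $t\log_2t\ge-1$,
$$\mu(f_\mu>\lambda)\le4(\delta_\mu+1)/h,$$
and the analogous bound holds for $\nu$.

The functions $f_\mu\mathbf 1_{f_\mu\le\lambda}$ and $f_\nu\mathbf 1_{f_\nu\le\lambda}$ have $L^2$ norm at most $\sqrt\lambda$ under the uniform law. The operator $f\mapsto\mathbb E_xf(x)g(x,\cdot)$ has norm $2^{-(h-1)/2}$, by orthogonality of characters. Removing the two exceptional sets and applying Cauchy–Schwarz,
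$$\mathbb E_\nu(\mathbb E_\mu g)^2\le\mathbb E_\nu|\mathbb E_\mu g|\le\frac{4(\delta+2)}h+\lambda\,2^{-(h-1)/2}\le\frac{4\delta}h+0.13.$$
Adding the symmetric bound proves (5).

*Step 2: all coordinates.* Condition on a value of $\Pi$, and work in $L^2$ of the resulting product law. Define
$$A_m=\mathbb E[\,\cdot\,|X_{\le m},Y]-\mathbb E[\,\cdot\,|X_{<m},Y],\qquad A'_m=\mathbb E[\,\cdot\,|X,Y_{\ge m}]-\mathbb E[\,\cdot\,|X,Y_{>m}].$$
These two families act on different tensor factors. Hence the operators $A_mA'_m$ are mutually orthogonal projections.

Write $g_l=g(X_l,Y_l)$. The operator $A_m$ annihilates $\widetilde W$ and each $g_l$ with $l<m$. The operator $A'_m$ annihilates each $g_l$ with $l>m$. Therefore
$$\|W-\widetilde W\|^2\ge\sum_m\|A_mA'_mg_m\|^2 .$$
Let $P=\mathbb E[\,\cdot\,|X_{<m},Y]$ and $P'=\mathbb E[\,\cdot\,|X,Y_{>m}]$. These projections commute, and $A_mA'_mg_m=(I-P)(I-P')g_m$. Thus
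$$\|A_mA'_mg_m\|^2\ge1-\|Pg_m\|^2-\|P'g_m\|^2.$$

Apply (5) with $\mu$ the law of $X_m$ given $(\Pi,X_{<m})$, and $\nu$ the law of $Y_m$ given $(\Pi,Y_{>m})$. By the chain rule and (3), the expected deficits sum over $m$ to at most $c$. Hence
$$\mathbb E(W-\widetilde W)^2\ge0.74M-90c/h\ge M/2.\qquad\blacksquare$$

**Lemma C.2.** *Let $O$ be an $M\times M$ orthogonal matrix, let $X$ be uniform on $\{\pm1\}^M$, and let $c\le M/12$.*

*(a) Let $Y$ be an independent copy of $X$ and let $\Pi$ be a $c$-bit transcript. Every function of $(\Pi,Y)$ estimates $X^\top OY$ with mean squared error at least $M/2$.*

*(b) Let $Y$ be an independent uniform index and let $\Pi$ be a $c$-bit function of $X$ alone. Every function of $(\Pi,Y)$ estimates $(O^\top X)_Y$ with mean squared error at least $1/2$.*

*Proof.* Condition on a value of $\Pi$. Let $\Sigma_X$ be the covariance matrix of $X$, and put
$$v_m=\mathbb E\,\mathrm{Var}(X_m|X_{<m})\in[0,1],\qquad u_X=\sum_m(1-v_m).$$
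By (4) and the chain rule, $u_X$ is at most $1.4$ times the deficit of the conditional law of $X$.

(b) The least conditional mean squared error is
$$\operatorname{tr}(O^\top\Sigma_XO)/M=\operatorname{tr}\Sigma_X/M\ge1-u_X/M.$$
Its average over $\Pi$ is at least $1-1.4c/M\ge1/2$.

(a) Define $\Sigma_Y$ and $u_Y$ in the same way. The least conditional mean squared error is
$$\mathbb E[Y^\top O^\top\Sigma_XOY]\ge\operatorname{tr}(\Sigma_XO\Sigma_YO^\top).$$
Let $\eta=1/16$. The $m$-th pivot in Gaussian elimination of $\Sigma_X+\eta I$ is
$$\min_w\Big[\mathrm{Var}\Big(X_m-\sum_{l<m}w_lX_l\Big)+\eta(1+\|w\|^2)\Big]\ge v_m+\eta\ge\eta^{1-v_m}.$$
So $\det(\Sigma_X+\eta I)\ge\eta^{u_X}$, and likewise for $Y$.

A product of two positive definite matrices has positive eigenvalues. The arithmetic–geometric mean inequality therefore gives
$$\operatorname{tr}\big((\Sigma_X+\eta I)O(\Sigma_Y+\eta I)O^\top\big)\ge M\eta^{(u_X+u_Y)/M}\ge M-(u_X+u_Y)\ln16 .$$
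Since $\operatorname{tr}\Sigma_X$ and $\operatorname{tr}\Sigma_Y$ are at most $M$, deleting the terms $\eta I$ lowers the trace by at most $(2\eta+\eta^2)M\le0.13M$. Averaging over $\Pi$ and using (3), the mean squared error is at least $0.87M-1.4c\ln16\ge M/2$. $\blacksquare$

## D Proof of Theorem 3.2

Put $\alpha=1/(\beta+1/2)$, so $\alpha<2$. Note that $\gamma=b^{-\beta}$.

**Upper bounds.** Relaying the full value dependency sets costs at most $k$ symbols and has no error.

For (a), apply Theorem 3.1 with $\kappa=\lfloor\log_b\varepsilon^{-\alpha}\rfloor$. Then $N_\kappa\le5\varepsilon^{-\alpha}$ and $\gamma^{2\kappa+2}/\varepsilon^2\le\varepsilon^{2\alpha\beta-2}=\varepsilon^{-\alpha}$.

For (b), truncate at the least $\kappa$ with $\gamma^{\kappa+1}\le\varepsilon$. Then $b^\kappa\le\varepsilon^{-1/\beta}$.

**The hard game.** Choose integers $d\ge0$ and $1\le h\le H$, and put $M=b^d$. Every agent has a single action, and only $\mathcal G_S$ has edges. The agents are as follows.

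- The *source* is initially blank. While blank, it wakes with probability $1-\gamma$ at each step. From then on its state is a fresh uniform digit in $\mathbb Z_b$ at every time.
- Two *feeders* are initially blank and copy the source.
- There are two complete $b$-ary in-trees of depth $d$. Each leaf is the head of a directed path of $h$ *cells*, counting the leaf itself. Path $m$ initially holds $X_m\in\{0,1\}^h$ in the first tree and $Y_m\in\{0,1\}^h$ in the second, with the first bit at the head. Each internal tree agent has a pointer and a bit register, both initially blank.
- The *reader* $j$ has the two roots as in-neighbors. It holds a parity bit, initially $0$, and a phase, initially *waiting*.

The first feeder is an in-neighbor of every agent of the first tree and its paths. The second feeder is an in-neighbor of every agent of the second tree and its paths, and of the reader. These agents keep their states while their feeder is blank. Once it holds a digit, they follow these rules.

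- A cell copies the cell behind it. The last cell of a path becomes blank.
- An internal agent with a blank pointer and nonblank child registers sets its pointer to the feeder's digit. From that step on, it copies the register of the indicated child.
- On the first pair of bits it sees, the reader adds their sum to its parity and enters the phase *running*. On each later pair it adds their product. When the roots become blank again, it enters the absorbing phase *done*.

The reader's reward is $(-1)^{\text{parity}}$ when it is done and $0$ otherwise. All other rewards are $0$.

Each agent has at most $(b+3)^2$ states. There are at most $4+2(Mh+M-1)\le6Mh$ agents. Apart from the source and feeders, each $\mathcal I^{i,\kappa}$ has at most $2b^\kappa$ members, so $N_\kappa\le5b^\kappa$. The game therefore lies in $\mathcal C(b,k,q,\gamma)$ whenever $6Mh\le k$.

**Its action value.** Let $\sigma\ge1$ be the first time the source holds a digit. Then $\mathbb E\gamma^\sigma=\gamma/(1+\gamma)$.

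The feeders hold identical, independent uniform digits from time $\sigma+1$ on. For $0\le e<d$, all internal agents at depth $d-1-e$ set their pointers to the feeder digit of time $\sigma+1+e$. Both trees therefore select the same uniform index $m$, independently of $\sigma$.

The roots hold the $u$-th bits of $X_m$ and $Y_m$ at time $\sigma+d+u$. The reader earns $g(X_m,Y_m)$ at every time from $\sigma+d+h+2$ on. At the initial state, with $W$ as in Lemma C.1,
$$Q_j=\rho\,\frac WM,\qquad\rho=\frac{\gamma}{1+\gamma}\,\gamma^{d+h+2}\ge\frac{M^{-\beta}}{48}.\tag{6}$$
The inequality uses $\gamma\ge1/2$ and $\gamma^h\ge\gamma^H\ge1/4$.

Put the first tree, its paths and its feeder on one side, and all other agents on the other side. Exactly two links cross. A protocol of load $B$ with a fixed seed thus gives a $2B$-bit transcript.

**Lower bound in (a).** Let the initial law have $X,Y$ independent and uniform. A draw from $d^\pi$ has a blank source with probability $(1-\gamma)\sum_t\gamma^{2t}\ge1/2$. This event is independent of $(X,Y)$, and on it the state equals the initial state.

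Suppose $B\le Mh/800$. Apply Lemma C.1 for each seed and use (6). The root mean squared error under $d^\pi$ is at least
$$\frac{\rho}{2\sqrt M}\ge\frac{M^{-(\beta+1/2)}}{96}.$$
Take $h=\min\{\lfloor H\rfloor,\lfloor k/6\rfloor\}$. Let $M$ be the largest power of $b$ with $6Mh\le k$ and $M\le(100\varepsilon)^{-\alpha}$. The error above then exceeds $\varepsilon$, so every protocol with error at most $\varepsilon$ has $B>Mh/800$.

If $h=\lfloor k/6\rfloor$, then $Mh\ge k/12$. Otherwise $h\ge H/2$, and the maximality of $M$ gives
$$Mh\ge\frac1b\min\Big\{\frac k6,\ \frac H2(100\varepsilon)^{-\alpha}\Big\}.$$
Since $\alpha<2$, this proves (a).

**Lower bound in (b).** Take $h=1$, so that $W=M-2\,\mathrm{dist}(X,Y)$ in Hamming distance. Let $M$ be the largest power of $b$ with $6M\le k$ and $M\le(200\varepsilon)^{-1/\beta}$.

Suppose the inputs $(x,x)$ and $(x',x')$ have the same transcript. Then so does $(x',x)$, and the reader gives the same output on $(x,x)$ and $(x',x)$. By (6),
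$$\mathrm{dist}(x,x')\le\varepsilon M/\rho\le M/4.$$
By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube. Hence $2^{2B}\ge e^{M/8}$ and $B\ge M/12$. The maximality of $M$ proves (b). $\blacksquare$

**Proof of Remark 3.3.** Replace the feeders by out-trees of copying agents, of out-degree at most $D$ and common depth $\log_D(Mh)+O(1)$. Each new agent has one in-neighbor, so
$$N_\kappa\le\sum_{e=0}^\kappa b^e(\kappa-e+1)\le4b^\kappa.$$
The cut still has two links. For fixed $\gamma$, the added delay multiplies $\rho$ by $\Theta(M^{-\ln(1/\gamma)/\ln D})$. The rest of the proof of (a) is unchanged. $\blacksquare$

## E Proof of Theorem 4.1

We have $\gamma^T\le\varepsilon/4$. If $\kappa\ge T$, relaying suffices, so assume $\kappa<T$. Fix $z$ and $j$.

The empirical laws $\hat p_v$ for $v\in\mathcal T_j\setminus\{j\}$ are mutually independent. Agents at different distances from $j$ use different batches, and agents at the same distance have disjoint sets of ancestors.

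For $v\in\mathcal T_j$ and a fixed function $\varphi$, let $S_v(\varphi)$ be the sum (2) over the subtree rooted at $v$, with recursion (1) started from $\varphi_v=\varphi$. It uses only samples of agents strictly upstream of $v$, and
$$S_v(\varphi)=(1-\Delta_v)F_v(\hat p)+\sum_{u\text{ child of }v}S_u(\varphi_u).\tag{7}$$

**Lemma E.1.** *If $n\ge4$, then $S_v(\varphi)$ has mean $\mathbb E\varphi(X_v)$ and variance at most $2\,\mathrm{Var}\,\varphi(X_v)/n^2$.*

*Proof.* We use induction from the leaves. At a leaf, $S_v(\varphi)=F_v=\mathbb E\varphi(X_v)$ exactly.

At any other agent, the variables $X_u$ of the children are independent. Let $F_v=\sum_JF_J$ be the Hoeffding decomposition [16] over subsets $J$ of the children. Thus $F_J$ depends only on the arguments in $J$ and has mean zero in each of them. We have
$$F_\emptyset=\mathbb E\varphi(X_v),\qquad\sum_{J\ne\emptyset}\|F_J\|^2=\mathrm{Var}\,F_v\le\mathrm{Var}\,\varphi(X_v).$$

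Let $f_J=F_J(\hat p)$. For $J\ne\emptyset$, this is an average of $n^{|J|}$ centered orthogonal terms. So the $f_J$ are centered and mutually orthogonal, with $\mathbb Ef_J^2=n^{-|J|}\|F_J\|^2$. In the same way, if $p_u$ is the true law of $X_u$,
$$\int\varphi_u\,dp_u=\sum_{J\not\ni u}f_J,\qquad\mathbb E\,\mathrm{Var}_{p_u}\varphi_u=\sum_{J\ni u}n^{1-|J|}\|F_J\|^2.\tag{8}$$

Put $e_u=S_u(\varphi_u)-\int\varphi_u\,dp_u$ and substitute (8) into (7). The coefficient of $f_J$ is $(1-\Delta_v)+(\Delta_v-|J|)=1-|J|$. Therefore
$$S_v(\varphi)-F_\emptyset=\sum_ue_u-\sum_{|J|\ge2}(|J|-1)f_J .$$

Condition on the samples of the children. This fixes every $f_J$ and every $\varphi_u$. The $e_u$ are then independent, and by induction they are centered with variance at most $2\,\mathrm{Var}_{p_u}\varphi_u/n^2$. Hence $S_v(\varphi)$ is unbiased, and by (8),
$$\mathrm{Var}\,S_v(\varphi)\le\frac1{n^2}\sum_{J\ne\emptyset}\Big[(|J|-1)^2n^{2-|J|}+2|J|\,n^{1-|J|}\Big]\|F_J\|^2 .$$
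The bracket equals $2$ when $|J|=1$. When $|J|\ge2$ and $n\ge4$, each of its two terms is at most $1$. $\blacksquare$

**Error.** Take $n=4+\lceil3\gamma^\kappa/\varepsilon\rceil$. Since $|\varphi_j|\le\gamma^{\kappa+1}$, the lemma bounds the root mean squared error of (2) by $\varepsilon/2$. Rewards after time $T$ contribute at most $\varepsilon/4$.

Each term of (2) is rounded to a multiple of $\varepsilon/(4(\Delta+1)^T)$. As $|\mathcal T_j|\le(\Delta+1)^T$, rounding contributes at most $\varepsilon/4$. The total error is at most $\varepsilon$.

**Load.** Step 1 costs $N_\kappa$ symbols per link. Step 2 costs $nT(T+1)$ symbols and gives each agent the samples of its children. Step 3 costs at most $T(1+\Delta n(T+1))$ symbols.

The conditional law of $X_v$ given the trajectories of its children is determined by $z_v(0)$ and the game. After step 3, agent $v$ can therefore evaluate (1), and its own term of (2), for every $j$ with $v\in\mathcal T_j$.

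In step 4, each link carries at most $T$ partial sums, one for each such $j$ downstream of it. Each term has absolute value at most $\Delta$. A partial sum therefore takes $O(T\log(\Delta+1)+\log(1/\varepsilon))=O(\Delta T)$ bits. Adding the four costs proves the theorem. $\blacksquare$

## F Proof of Theorem 4.2

**Upper bounds.** The one-way bound follows from Theorem 3.2(a). For the two-way bound, use Theorem 4.1 with $\Delta=5b$, which is at least $N_1$, and $\kappa=\lfloor\log_b\varepsilon^{-1/(\beta+1)}\rfloor$. Both $N_\kappa$ and $\gamma^\kappa/\varepsilon$ are then $O(\varepsilon^{-1/(\beta+1)})$.

**The hard game.** Let $d\ge1$ and $M=b^d$. A reader $j$ has two children, each the root of a complete $b$-ary in-tree of depth $d$. Every agent has a single action. In each tree, the leaves are indexed by their addresses $m\in\mathbb Z_b^d$.

Each tree agent has a register. The register of leaf $m$ permanently holds a sign, $x_m$ in the first tree and $y_m$ in the second. Signs and digits are distinct register values. An internal agent also has a pointer, and its register is initially blank. It updates as follows.

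- If its register is blank, it draws its pointer uniformly from $\mathbb Z_b$, unless the pointer is already set. It then writes the pointer into its register.
- Otherwise it copies the register of the child indicated by its pointer.

The reader holds a counter in $\mathbb Z_b$ and a value $\xi\in\{0,\pm1\}$, both initially $0$. When both children show digits, it adds their product to the counter. When both show signs, it sets $\xi$ to their product. With $\operatorname{cas}=\cos+\sin$, its reward is
$$\frac{\xi}{\sqrt2}\,\operatorname{cas}(2\pi\cdot\text{counter}/b)\in[-1,1].$$
All other rewards are $0$. Each agent has at most $(b+3)^2$ states, and $N_\kappa\le2b^\kappa$.

Let $m$ and $m'$ be the leaves reached by following the pointers in the two trees. The roots show the digits of $m$ and $m'$ at times $1,\dots,d$, and show $x_m$ and $y_{m'}$ afterwards. From time $d+2$ on, the reader therefore earns
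$$\sqrt{M/2}\;x_my_{m'}O_{mm'},\qquad O_{mm'}=M^{-1/2}\operatorname{cas}\big(2\pi\langle m,m'\rangle/b\big).$$
The matrix $O$ is orthogonal. This follows from $\operatorname{cas}\theta\operatorname{cas}\theta'=\cos(\theta-\theta')+\sin(\theta+\theta')$ and the orthogonality of the characters of $\mathbb Z_b^d$.

A single link separates the first tree from the other agents. Consider a protocol of load at most $M/12$.

**Two-way protocols.** Start with all pointers unset and with $x,y$ independent and uniform. Then $m$ and $m'$ are independent and uniform, so
$$Q_j=\frac{\gamma^{d+2}}{\sqrt2\,M^{3/2}}\;x^\top Oy .$$
Apply Lemma C.2(a) for each seed. The error is at least
$$\frac{\gamma^{d+2}}{2M}=\frac{\gamma^2}2M^{-(\beta+1)}.$$

**One-way protocols.** Keep the first tree as above. In the second tree, set all signs to $+1$ and preset the pointers to lead to a uniformly chosen leaf $m'$. Then
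$$Q_j=\frac{\gamma^{d+2}}{\sqrt{2M}}\,(O^\top x)_{m'}.$$
No message enters the first tree. For each seed, the crossing bits are therefore a function of $x$ alone. By Lemma C.2(b), the error is at least
$$\frac{\gamma^{d+2}}{2\sqrt M}=\frac{\gamma^2}2M^{-(\beta+1/2)}.$$

In each case, choose the largest $M=b^d$ for which the stated error exceeds $\varepsilon$. A protocol with error at most $\varepsilon$ must then have load greater than $M/12$. This is $\Omega(\varepsilon^{-1/(\beta+1)})$ in the two-way case and $\Omega(\varepsilon^{-1/(\beta+1/2)})$ in the one-way case. $\blacksquare$
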